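# Knowledge Hypergraph Embedding Meets Universal Algebra: A Margin Trichotomy for Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding model ReAlE was designed to represent relations derived by relational algebra, but its guarantees are one-sided for projection and do not cover joins. We determine when it can compactly and robustly represent *every* conjunctive query. We fix a finite knowledge hypergraph, allow constants in queries, and let their arity $n$ grow. One embedding dimension serves all arities if and only if the hypergraph has a Pixley polymorphism. The best margin that can be guaranteed between true and false tuples is constant, inverse polynomial, or exponentially small in $n$, and we characterize each case by polymorphisms. In the first two cases polynomial dimension suffices, and the parameters can be learned efficiently from true tuples alone. In the third case no dimension restores the margin. On at most seven entities, ReAlE achieves polynomial dimension and inverse polynomial margin whenever the query answers have any encoding of polynomial length. On eight entities this can fail. Models that are linear in the relation embedding, such as HypE, need exponential dimension unless the hypergraph has a near-unanimity polymorphism.

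## 1 Introduction

A *knowledge hypergraph* records facts as tuples of entities, each labelled by a relation. An embedding model assigns parameters to entities and relations and uses them to score tuples. Many relations are derived from others. For example, the rule
$$resold(X,Z,I)\leftrightarrow\exists Y\ \ sold(X,Y,I)\wedge sold(Y,Z,I)$$
joins $sold$ with itself and projects away the middleman.

Fatemi et al. (2021) argued that a model should be able to represent such derived relations, and hypothesized that this helps it generalize. Their model, ReAlE, represents renaming and selection exactly. For projection, union and difference they proved one-sided inequalities between scores. They did not treat Cartesian product.

We ask when a compact embedding can represent all derived relations. Union and difference must be left out: together with product and selection by constants, either one defines every relation on the entities. The remaining operations give the conjunctive queries, whose answers we call *views*. Joins raise the arity, and a view of arity $n$ can hold exponentially many tuples. We therefore fix the hypergraph and measure cost as a function of $n$.

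The answer depends on the operations that preserve the hypergraph. Table 1 shows the possibilities. Its fourth row shows that counting views does not settle the question.

| Entities and base relation | Number of views | ReAlE margin | Dimension of the best relation-linear model |
|---|---|---|---|
| $\{0,1\}$, $X\ne Y$ | $2^{n^{O(1)}}$ | constant | polynomial |
| $\{0,1\}$, $X\le Y$ | $2^{n^{O(1)}}$ | $n^{-\Theta(1)}$ | polynomial |
| $\{0,1\}$, $X+Y+Z$ even | $2^{n^{O(1)}}$ | $n^{-\Theta(1)}$ | exponential |
| Eight entities, Appendix A.6 | $2^{n^{O(1)}}$ | $2^{-\Theta(n)}$ | exponential |
| $\{0,1\}$, $X\wedge Y\to Z$ | $2^{2^{\Theta(n)}}$ | $2^{-\Theta(n)}$ | exponential |

*Table 1: Five hypergraphs and their views of arity $n$.*

This paper contributes:

1. a *trichotomy* for the margin of ReAlE over all finite knowledge hypergraphs, and a margin-free characterization of those for which a fixed dimension suffices;
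2. a *completion algorithm* that learns any view from true tuples alone, outside the exponential case; and
3. a *comparison* with other models, which shows that ReAlE handles strictly more hypergraphs than any relation-linear model and first falls behind arbitrary encodings at eight entities.

## 2 Related Work

Four lines of work bear on ours.

**Embeddings of queries and rules.** Hamilton et al. (2018) answer a class of conjunctive queries with one free variable exactly, using one dimension per entity. Ren et al. (2020) show that unions force large dimension. Gutiérrez-Basulto and Schockaert (2018) study which rules can be modelled by regions. These works do not classify databases or let the arity of answers grow.

**Compact representations of relations.** Berman et al. (2010) characterize the structures with few views, and Idziak et al. (2010) give algorithms for them. Bulín and Kompatscher (2023) study the length of the defining queries. Dichotomies are known for compilation into decomposable circuits (Berkholz et al., 2024; Berkholz and Vinall-Smeeth, 2025). Our Lemma 1 is a form of the analysis of critical relations by Kearnes and Szendrei (2012), and Lemma 5 uses the minimal sets of Hobby and McKenzie (1988). We prove both lemmas in the form we need.

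**Linear congruences.** Chen et al. (2020) describe Boolean relations closed under alternating sums by congruences, and we borrow their word *balanced*. Brakensiek et al. (2025) use the Pauli group to give a relation with a Mal'tsev embedding and no abelian one. Our eight-entity relation is a version of their example. Our completion algorithm combines local tests with the lattice learner of Helmbold et al. (1992).

**Threshold circuits.** Bounding margins through correlations goes back to Hajnal et al. (1993). The link between abelian embeddings and correlations in product spaces is central to the work of Bhangale et al. (2022). The usual two-party argument does not reach our hardest case: with a Mal'tsev polymorphism, every split of a view between two parties is just an equality test.

**Present work.** The main new statement is a converse. Unless all views are described by local tests and linear congruences, joins amplify the failure into an exponentially small margin. To our knowledge, no classification of this kind was known for embedding models, one-hidden-layer networks or depth-two threshold circuits.

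## 3 Definition and Notation

A knowledge hypergraph $H$ consists of a finite set $\mathcal E$ of $q\ge2$ entities and finitely many relations on $\mathcal E$, taken as ground truth. Asymptotic constants may depend on $H$. Subscripts index the positions of a tuple, and superscripts number tuples. We write $x_I$ and $t_I$ for the projections of a tuple $x$ and a relation $t$ onto a set $I$ of positions.

A *view* is a relation defined by an existentially quantified conjunction of atoms $r(X_1,\dots,X_l)$, $X=Y$ and $X=c$, where $r$ is a relation of $H$ and $c\in\mathcal E$. Equivalently, it is obtained from $\mathcal E$ and the relations of $H$ by renaming, projection, selection and Cartesian product.

ReAlE with $n_w$ windows of size $w$ has dimension $n_ww$. It scores $x\in\mathcal E^n$ by
$$\phi(x)=\frac1{n_w}\sum_{j=0}^{n_w-1}\sigma\Big(b^j+\sum_{i=1}^n\sum_{l=0}^{w-1}\mathbf x_i[jw+l]\,\mathbf r[i][jw+l]\Big).$$
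Here $\mathbf x_i$ embeds the entity $x_i$, the parameters $\mathbf r$ and $b^j$ belong to the relation, and $\sigma$ is the logistic sigmoid.

Call $L(x)=b+\sum_if_i(x_i)$, with real $b$ and $f_i$, an *additive* function, and call $\mathbf 1[L(x)\ge0]$ a *halfspace*. Each window applies $\sigma$ to an additive function. All additive functions are available when $w=q$ and each entity is one-hot in every window. Our constructions use this entity embedding for all views. Our impossibility results for ReAlE allow any window size and a different entity embedding for each view.

A score $\phi$ *represents* $t$ with *margin* $\gamma>0$ if $\phi(x)\ge\phi(y)+\gamma$ for all $x\in t$ and $y\notin t$. For each view of arity $n$ other than $\emptyset$ and $\mathcal E^n$, take the supremum of its margins over ReAlE scores of all dimensions. Let $\gamma_H(n)$ be the least of these suprema.

An operation $f:\mathcal E^l\to\mathcal E$ acts on tuples position by position. It is a *polymorphism* if every relation of $H$ is closed under it and $f(a,\dots,a)=a$ for all $a$. We require this idempotence because queries may use constants.

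- A *Mal'tsev* operation satisfies $f(x,x,y)=f(y,x,x)=y$.
- A *Pixley* operation is a Mal'tsev operation with $f(y,x,y)=y$.
- A *near-unanimity* operation has arity at least three and returns $v$ whenever at most one argument differs from $v$.

**Definition.** Let $m\ge1$ and $k\ge3$. An operation is *$(m,k)$-balancing* if
$$f(a_0,\dots,a_m,\ b_1,\dots,b_m,\ c_1,\dots,c_k)=v$$
whenever $(a_0,\dots,a_m)$ is a permutation of $(v,b_1,\dots,b_m)$ and at most one $c_i$ differs from $v$. We call $H$ *$k$-balanced* if it has an $(m,k)$-balancing polymorphism for every $m$, and *balanced* if this holds for some $k$.

The $a$'s and $b$'s identify $v$ by cancellation, and the $c$'s identify it by vote. The operation must return $v$ when both methods do. Near-unanimity operations of the $c$'s are examples, and so are the sums $\sum a_i-\sum b_i$ in an abelian group.

## 4 Proposed Method

Suppose we know a set $T$ of true tuples of a view. A first attempt at completion accepts a tuple when all its small projections occur in $T$. This fails for a parity relation, whose proper projections are full. We therefore add a global test.

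Let $\hat x\in\mathbb Z^{nq}$ concatenate the one-hot vectors of $x_1,\dots,x_n$. Let $\Lambda(T)$ be the lattice of integer combinations of the vectors $\hat x$ with $x\in T$. Define
$$\operatorname{hull}_k(T)=\{z\in\mathcal E^n:\ z_I\in T_I\text{ for all }|I|<k,\ \text{ and }\hat z\in\Lambda(T)\}.$$
Both kinds of test can be written with halfspaces.

**Local tests.** For nonempty $I$ with $|I|<k$ and $a\in\mathcal E^I\setminus T_I$, the test $x_I\ne a$ is the halfspace $\sum_{i\in I}\mathbf 1[x_i\ne a_i]\ge1$.

**Congruence tests.** The Smith normal form, computable in polynomial time (Kannan and Bachem, 1979), describes $\Lambda(T)$ by $nq$ linear congruences with moduli $\mu_j\ge0$. Replace each zero modulus by an integer exceeding the absolute value of its linear form on all vectors $\hat x$. Reduce the coefficients into $[0,\mu_j)$. The $j$th form becomes an additive function $L_j$ with integer values in $[0,n\mu_j)$, and
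$$\mathbf 1[\mu_j\text{ divides }L_j(x)]=\sum_{v=0}^{n-1}\Big(\mathbf 1[L_j(x)\ge v\mu_j]+\mathbf 1[L_j(x)\le v\mu_j]\Big)-n.$$

The number of halfspaces is at most
$$W=2qn^2+\sum_{l=1}^{k-1}\binom nlq^l=O(n^{k-1}).$$
Up to a constant, their sum counts the tests passed. Each has the form $\mathbf 1[L\ge0]$ with $L$ integer-valued, and is within $1/(4W)$ of $\sigma(\beta(L+\frac12))$ for $\beta=\lceil2\ln(4W)\rceil$. After padding with constant windows, we obtain a ReAlE score with $W$ windows that represents $\operatorname{hull}_k(T)$ with margin $1/(2W)$.

> **Algorithm 1: Learning a view**
>
> **Input:** true tuples $T\subseteq\mathcal E^n$ and an integer $k\ge3$.
>
> 1. List the patterns on fewer than $k$ positions that do not occur in $T$.
> 2. Compute congruences describing $\Lambda(T)$.
> 3. Output the windows above and a threshold that accepts exactly $\operatorname{hull}_k(T)$.

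The algorithm is given neither the query, nor the relations of $H$, nor any polymorphism.

## 5 Theoretical Analysis

This section states the results. Their proofs are in Appendix A.

### 5.1 Fixed Dimension

The strongest form of closure asks for one dimension that serves views of every arity.

**Theorem 1 (Fixed dimension).** *If $H$ has a Pixley polymorphism, two windows represent every view with margin $1/3$. Otherwise some views of arity $n$ need $\Omega(\log n)$ windows, however small the margin.*

### 5.2 Representing Conjunctive Queries with ReAlE

We now let the dimension grow.

**Theorem 2 (Trichotomy).** *Exactly one of the following holds.*

1. *$H$ has a Pixley polymorphism, and $\gamma_H(n)\ge1/3$.*
2. *$H$ is $k$-balanced for some $k$ but has no Pixley polymorphism, and*
$$\Omega(n^{1-k})\le\gamma_H(n)\le O(n^{-1/2}).$$
*The lower bound is attained with $O(n^{k-1})$ windows.*
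3. *$H$ is not balanced, and $\gamma_H(n)=2^{-\Theta(n)}$.*

The third case extends beyond ReAlE. A *product function* has the form $\prod_ig_i(x_i)$ with complex values $|g_i(a)|\le1$. Let $\|\phi\|$ be the least value of $\sum_j|c_j|$ over expansions $\phi=\sum_jc_jG_j$ into product functions. Any average of rank-one tensors whose factors have entries in $[-1,1]$ has norm at most one. Every ReAlE score has norm $O(n\log n)$, by Lemma 2.

**Theorem 3 (Hulls or exponential cost).**

*(a) $H$ is $k$-balanced if and only if every view $t$ equals $\operatorname{hull}_k(t)$.*

*(b) If $H$ is not balanced, there is $c>0$ such that, for all large $n$, some view of arity $n$ has the following property: every real function $\phi$ representing it with margin $\gamma$ satisfies $\|\phi\|\ge2^{cn}\gamma$.*

Thus, if scores of polynomial norm achieve margin $2^{-o(n)}$ on all views, the construction of Section 4 already achieves an inverse polynomial margin. At finite precision the margin assumption can be dropped.

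**Corollary 4 (Finite precision).** *Replace $\sigma$ by a nondecreasing function with values in $\{0,1/B,\dots,1\}$. If $H$ is not balanced, some views of arity $n$ require $Bn_w\ge2^{\Omega(n)}$. In particular, all views have polynomial-size majority-of-halfspaces circuits if $H$ is balanced, and some need exponential size otherwise.*

### 5.3 Completion

On balanced hypergraphs, representability comes with a generalization guarantee.

**Theorem 5 (Completion).** *Let $H$ be $k$-balanced and let $t$ be a view of arity $n$.*

*(a) Given $T\subseteq t$, Algorithm 1 runs in time polynomial in $n$ and $|T|$. Its output accepts all of $T$ and no false tuple.*

*(b) If $T$ consists of $s$ independent samples from any distribution on $t$, a fresh sample is rejected with probability $O(n^{k-1}/s)$, taken over $T$ and the sample.*

*(c) Given a query defining $t$, parameters representing $t$ with margin $1/(2W)$ can be computed in polynomial time.*

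### 5.4 Comparison with Arbitrary Encodings

Say that $H$ has *few views* if it has at most $2^{n^{O(1)}}$ views of arity $n$. Every scheme that stores a view in polynomially many bits needs this property.

**Theorem 6 (Seven entities).** *Every hypergraph with at most seven entities and few views is balanced. There is a hypergraph with eight entities and one relation, of arity six, that has few views and is not balanced.*

### 5.5 Representing Conjunctive Queries with HypE

Call a model *relation-linear* if its score is $\langle\mathbf r,\Phi(x)\rangle$, where the map $\Phi:\mathcal E^n\to\mathbb R^d$ is arbitrary but shared by all views of arity $n$. This includes HypE, HSimplE, m-DistMult and m-CP (Fatemi et al., 2020).

**Theorem 7 (Relation-linear models).** *If $H$ has a near-unanimity polymorphism of arity $k$, some relation-linear model with $d=O(n^{k-1})$ represents all views of arity $n$. If $H$ has no near-unanimity polymorphism, every relation-linear model representing them has $d\ge2^{\Omega(n)}$, however small the margin.*

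The parity hypergraph of Table 1 is 3-balanced and has no near-unanimity polymorphism. On it, dimension $O(n^2)$ suffices for ReAlE, while HypE needs exponential dimension.

## 6 Conclusion

For a fixed finite knowledge hypergraph, ReAlE represents all conjunctive queries with inverse polynomial margin exactly when their answers are described by local tests and linear congruences. On every other hypergraph the margin is exponentially small.

Two questions remain open here. We prove no superpolynomial lower bound on the number of windows for the exact sigmoid when exponentially small margins are allowed. Also, being balanced is a condition on infinitely many arities, and we do not know whether it is decidable in general.

## A Theoretical Analysis

Section A.1 collects known results, and A.2 treats hulls and completion. Sections A.3 and A.4 prove the exponential bound, and A.5 finishes the trichotomy. Sections A.6 and A.7 prove the two comparisons.

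### A.1 Known Results and Conventions

We regard $\mathcal E$ as an algebra whose operations are the polymorphisms.

**(F1)** A relation is a view if and only if it is closed under all polymorphisms (Geiger, 1968).

**(F2)** $H$ has few views if and only if, for some $k\ge3$, it has a *$k$-parallelogram* polymorphism. This is an operation $P$ of arity $k+3$ with
$$P(x,x,y,\ z,y,\dots,y)=y,\qquad P(y,x,x,\ y,\dots,y,z,y,\dots,y)=y,$$
where in the second identity $z$ may occupy any one of the last $k-1$ places. Otherwise $H$ has $2^{2^{\Omega(n)}}$ views of arity $n$ (Berman et al., 2010; Kearnes and Szendrei, 2012, Theorem 3.5). A Mal'tsev operation with three dummy arguments is a 3-parallelogram operation.

**(F3)** With a near-unanimity polymorphism of arity $k$, a tuple $z$ lies in a view $t$ if and only if $z_I\in t_I$ for all $|I|<k$ (Baker and Pixley, 1975).

**(F4)** Let $M$ be an idempotent algebra with a Mal'tsev term $\delta$. Suppose that, for all terms $f$ and tuples $\bar s,\bar s'$, the truth of $f(\bar s,\bar e)=f(\bar s',\bar e)$ does not depend on $\bar e$. Then $M$ carries an abelian group structure, with any chosen element as zero, in which $\delta(x,y,z)=x-y+z$. Every term has the form $\sum_j\alpha_jx_j$ for group endomorphisms $\alpha_j$ (Burris and Sankappanavar, 1981, §II.13).

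**(F5)** If $H$ has few views, there are a polymorphism $g$ and a polynomial-time algorithm that turns any conjunctive query into a set of tuples whose closure under $g$ is the view (Idziak et al., 2010).

**Test views.** For $X\subseteq\mathcal E^l$, let $t^X$ consist of the restrictions to $X$ of all $l$-ary polymorphisms. By (F1), it is a view of arity $|X|$. It contains the $l$ projection operations. A map $z:X\to\mathcal E$ lies in $t^X$ exactly when it extends to a polymorphism.

**Padding.** If $t$ is a view, so is $t\times\mathcal E^l$. Fixing the last $l$ entities turns a score for the latter into a score for $t$, with no loss of margin and no increase in dimension or norm. It therefore suffices to prove impossibility results for arities that are multiples of a constant.

Finally, the coefficients in any identity $\hat z=\sum_y\beta_y\hat y$ sum to one. Hence $\hat z\in\Lambda(T)$ means that
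$$\hat y^0+\dots+\hat y^m=\hat z+\hat u^1+\dots+\hat u^m\tag{1}$$
for some $m\ge1$ and $y^j,u^j\in T$. At each position, the two sides of (1) list the same multiset of entities.

### A.2 Hulls and Completion

**Proof of Theorem 3(a).** Let $H$ be $k$-balanced and $z\in\operatorname{hull}_k(t)$. We show $z_I\in t_I$ by induction on $|I|$. This is given for $|I|<k$. Otherwise choose distinct $i_1,\dots,i_k\in I$ and tuples $c^j\in t$ that agree with $z$ on $I\setminus\{i_j\}$. Apply an $(m,k)$-balancing polymorphism to the $y^j$ and $u^j$ of (1), followed by the $c^j$. The result lies in $t$ and agrees with $z$ on $I$.

Conversely, let $X$ be the set of inputs constrained by the $(m,k)$-balancing identities, and let $z:X\to\mathcal E$ give the required values. The projections onto the $a$'s and $b$'s satisfy (1), so $\hat z\in\Lambda(t^X)$. On any set of fewer than $k$ inputs, the projection onto some $c_i$ agrees with $z$. Thus $z\in\operatorname{hull}_k(t^X)=t^X$. $\square$

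**Proof of Theorem 5.** Part (a) follows from Section 4, since $T\subseteq\operatorname{hull}_k(T)\subseteq\operatorname{hull}_k(t)=t$.

For (b), add tuples to $T$ one at a time. A tuple outside the current hull adds a local pattern or enlarges $\Lambda(T)$. There are $O(n^{k-1})$ local patterns. The rank of the lattice rises at most $nq$ times, and each rise multiplies its covolume by at most $\sqrt n$. Every other enlargement at least halves the covolume. An integer lattice has covolume at least one, so there are $O(n\log n)$ enlargements.

Hence only $O(n^{k-1})$ tuples of any sequence fall outside the hull of their predecessors. For independent samples, the probability that the $j$th does so is nonincreasing in $j$. Summing over $j\le s+1$ gives (b).

For (c), start from the set $T$ given by (F5). While applying $g$ to tuples of $T$ produces a tuple outside $\operatorname{hull}_k(T)$, add that tuple to $T$. This stops after $O(n^{k-1})$ additions, with $T\subseteq t$.

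Each $T_I$ with $|I|<k$ is now closed under $g$. The one-hot vector of $g(x^1,\dots,x^l)$ is a multilinear function of $\hat x^1,\dots,\hat x^l$, so it lies in $\Lambda(T)$ whenever they all do. Thus $\operatorname{hull}_k(T)$ is closed under $g$, and it equals $t$. Now run Algorithm 1. $\square$

### A.3 Extracting an Abelian Group

In this section $P$ is a $k$-parallelogram polymorphism with $k\ge3$. Put $\delta(x,y,z)=P(x,y,z,z,\dots,z)$, so that $\delta(x,x,y)=y$.

An *affine map* is a surjection $h$ from a view $S$ onto a finite abelian group $M$ with two properties:

- $h(\delta(x,y,z))=h(x)-h(y)+h(z)$;
- for each polymorphism $f$ there are endomorphisms $\alpha_j$ of $M$ with $h(f(x^1,\dots,x^l))=\sum_j\alpha_jh(x^j)$.

By (F1), for all integers $c_1,\dots,c_N$ the relation
$$\Big\{(x^1,\dots,x^N)\in S^N:\ \sum_jc_jh(x^j)=0\Big\}\tag{2}$$
is a view. We write $S_N$ for this view when all $c_j=1$.

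**Lemma 1.** *Let $t$ be a view, and let $z\notin t$ satisfy $z_I\in t_I$ for all $|I|<k$. Then there are an affine map $h:S\to M$ and $z'\in S$ with $h(z')\ne0$. If $\hat z\in\Lambda(t)$, they can be chosen with $\hat z'\in\Lambda(h^{-1}(0))$.*

**Proof.** Project onto a minimal set $J$ of positions with $z_J\notin t_J$. This preserves the hypotheses. The projected tuple will be $z'$, and we continue to call it $z$. The arity is now at least $k$, and for each position $i$ some $z^i\in t$ differs from $z$ exactly at $i$. Let $C\supseteq t$ be a maximal view omitting $z$.

*Step 1: rectangularity.* Fix $i$, and write tuples as $(a,u)$, where $a$ is the $i$th entry. The relation
$$C'=\{(b,v):\ \exists a,u\ \ (a,v),(a,u),(b,u)\in C\}$$
is a view containing $C$. Suppose $z=(b,v)\in C'$. Apply $P$ to $(a,v),(a,u),(b,u),z^i$ and $k-1$ further distinct tuples $z^j$. The first identity of (F2) gives $b$ at position $i$, and the second gives $v$ elsewhere. This puts $z$ in $C$, a contradiction. So $C'=C$ by maximality.

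*Step 2: one component.* Call two tuples of $C$ adjacent if they agree at some position. Connectivity is the join of the projection kernels, so it is a congruence. By idempotence its classes are views. The arity is at least three, so all the $z^i$ lie in one class $D$.

No tuple of $C\setminus D$ has its $i$th entry in $D_i$, whereas $z_i\in D_i$ for every $i$. Suppose $\hat z$ is an integer combination of one-hot vectors from $C$. Keeping only the coordinates $(i,a)$ with $a\in D_i$ shows that $\hat z\in\Lambda(D)$.

For $a,b\in D_i$, write $a\sim_ib$ if they have a common completion in $D$ at position $i$. By Step 1 they then have the same completions. Hence $\sim_i$ is a congruence of $D_i$, and replacing an entry by an equivalent one keeps a tuple in $D$. It follows that, for $j\ne1$,
$$\text{if }x,y\in D\text{ agree outside }\{1,j\},\text{ then }\ x_1\sim_1y_1\iff x_j\sim_jy_j.\tag{3}$$

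Let $A=D_1/{\sim_1}$, and let $a,c\in A$ be the classes of $z_1$ and $z^1_1$. They differ because $z\notin D$. Let $M$ be the subalgebra they generate.

*Step 3: the group.* We claim that for every polymorphism $f$ and tuples $\bar s,\bar s'$ over $M$,
$$\text{the truth of }f(\bar s,\bar e)=f(\bar s',\bar e)\text{ is the same for all tuples }\bar e\text{ over }A.\tag{4}$$
Lift $\bar e$ to a list $\bar y$ of tuples of $D$. For $j\ne1$, lift the entries of $\bar s$ and $\bar s'$ to the subalgebra generated by $z^1$ and $z^j$. All its members agree with $z$ outside $\{1,j\}$. The two lifted values of $f$ therefore lie in $D$ and agree outside $\{1,j\}$.

By (3), the truth of the equation depends only on the $j$th entries of the tuples in $\bar y$. The same is trivially true for $j=1$. So it is unchanged when one tuple of $\bar y$ is replaced by an adjacent one. Since $D$ is connected, (4) follows.

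By (F2), $P(y,\dots,y)$ does not change when one of its last $k$ arguments is changed. By (4), $P$ does not depend on those arguments on $M$. Hence $\delta(y,x,x)=P(y,x,x,y,\dots,y)=y$ on $M$, and $\delta$ is Mal'tsev there. By (F4), $M$ is an abelian group with zero $c$, on which $\delta$ and all other polymorphisms have the required form.

*Step 4: the map.* Let $S$ be the view generated by $D\cup\{z\}$, and let $\bar y$ list all of $D$. Every member of $S$ is $f(z,\bar y)$ for some polymorphism $f$. Define
$$h(f(z,\bar y))=f(a,c,\dots,c).$$

To see that this is well defined, suppose $f(z,\bar y)=g(z,\bar y)$, and let $\bar e$ be the image of $\bar y$ in $A$. Then $f(a,\bar e)=g(a,\bar e)$. The tuples $f(z^1,\bar y)$ and $g(z^1,\bar y)$ of $D$ agree outside position 1, so also $f(c,\bar e)=g(c,\bar e)$. Therefore
$$\delta(f(a,\bar e),g(a,\bar e),c)=c=\delta(f(c,\bar e),g(c,\bar e),c).$$
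By (4), the outer expressions remain equal when $\bar e$ is replaced by $(c,\dots,c)$. In the group $M$, this says $f(a,c,\dots,c)-g(a,c,\dots,c)=0$.

By construction $h$ is a homomorphism onto $M$, with $h(z)=a\ne0$ and $h(D)=\{0\}$. Step 2 gives the last assertion of the lemma. $\square$

### A.4 The Exponential Bound

**Lemma 2.** *With any nondecreasing $\sigma:\mathbb R\to[0,1]$, a ReAlE score is a convex combination of halfspaces and has norm $O(n\log n)$.*

**Proof.** We have $\sigma(L(x))=\int_0^1\mathbf 1[\sigma(L(x))>v]\,dv$, and each integrand is a halfspace on the finite set $\mathcal E^n$.

A halfspace is a threshold function of the $nq$ bits of $\hat x$. It therefore has integer weights of size $2^{O(n\log n)}$ (Muroga, 1971). Let $L$ be the resulting additive function, and choose $Q=2^{O(n\log n)}$ larger than the length of its range. The halfspace is the indicator of an interval of $\mathbb Z_Q$, evaluated at $L(x)$.

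The Fourier coefficient of an interval at a frequency $0<|\xi|\le Q/2$ has modulus at most $1/(2|\xi|)$. So the moduli sum to $O(\log Q)$. Each function $\exp(2\pi\mathrm i\,\xi L(x)/Q)$ is a product function. $\square$

**Lemma 3 (Amplification).** *Let $h:S\to M$ be an affine map, and let $z\in S$ satisfy $h(z)\ne0$ and $\hat z\in\Lambda(h^{-1}(0))$. There is $\rho<1$ such that every $\phi$ representing $S_N$ with margin $\gamma$ has $\gamma=O(\rho^N\|\phi\|)$.*

**Proof.** Choose $y^j,u^j\in h^{-1}(0)$ satisfying (1), and let $r\ge2$ be the order of $h(z)$. Let $x$ be uniform on the set consisting of these tuples and $z$. Put
$$\rho=\max_{\omega,G}\big|\mathbb E\,\omega^{\mathbf 1[x=z]}G(x)\big|,$$
where $\omega\ne1$ ranges over the $r$th roots of unity and $G$ over product functions. The maximum exists by compactness.

If $\rho=1$, some $\omega^{\mathbf 1[x=z]}G(x)$ equals a constant $\zeta$ of modulus one on all these tuples. But (1) gives $\prod_jG(y^j)=G(z)\prod_jG(u^j)$, that is, $\zeta^{m+1}=\omega^{-1}\zeta^{m+1}$. This is impossible, so $\rho<1$.

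Now draw $N$ independent blocks from this distribution, and let $K$ count those equal to $z$. The resulting tuple lies in $S_N$ exactly when $r$ divides $K$. Set
$$\psi=\mathbf 1[r\text{ divides }K]-\frac1r=\frac1r\sum_{\omega\ne1}\omega^K.$$
A product function $G$ factors over the blocks, so $|\mathbb E\,\psi G|\le\rho^N$.

Let $\theta$ lie midway between the least true score and the greatest false score. Then $|\theta|\le\|\phi\|$, and $\psi\cdot(\phi-\theta)\ge\gamma/(2r)$ at every tuple that can be drawn. Taking expectations gives $\gamma/(2r)\le2\rho^N\|\phi\|$. $\square$

**Proof of Theorem 3(b).** Suppose first that $H$ has few views, and take $k$ from (F2). Since $H$ is not $k$-balanced, part (a) gives a view $t$ and a tuple in $\operatorname{hull}_k(t)\setminus t$. Apply Lemmas 1 and 3. The arity of $S_N$ is linear in $N$, so the bound follows.

Otherwise $H$ has at least $2^{2^{c'n}}$ views of arity $n$, for some $c'>0$ and all large $n$. Suppose each is represented with margin $\gamma\le1$ by some $\phi$ of norm at most one. Such a $\phi$ is the expected real part of a random product function. By Hoeffding's inequality and a union bound over $\mathcal E^n$, an average of $O(n/\gamma^2)$ such real parts is everywhere within $\gamma/8$ of $\phi$.

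Round each value $g_i(a)$ to a fixed $\gamma/(8n)$-net of the unit disc. This adds an error of at most $\gamma/8$. The rounded function still ranks true tuples above false ones, so together with the size of the view it determines the view. Hence
$$2^{c'n}\le O\big(n^2\gamma^{-2}\log(2n/\gamma)\big).$$
This fails for $\gamma=2^{-c'n/3}$ and large $n$. $\square$

**Proof of Corollary 4.** Distinct scores differ by at least $1/(Bn_w)$, so Theorem 3(b) and Lemma 2 give the lower bound. The upper bound follows from Theorem 3(a) and the halfspaces of Section 4. $\square$

### A.5 Pixley Polymorphisms and the Trichotomy

**Lemma 4.** *If $H$ has no Pixley polymorphism, one of the following holds.*

*(A) The positions of some view $t$ split into two groups so that $(a,v),(a,u),(b,u)\in t$ and $(b,v)\notin t$ for some subtuples $a,b,u,v$.*

*(B) There are an affine map $h:S\to M$ and $y,z\in S$ such that $h(y)=0$ and $h(z)$ has order $r\ge2$.*

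**Proof.** Suppose there is no Mal'tsev polymorphism. Take the test view on the inputs of the Mal'tsev identities, and split these into the inputs $(x,x,y)$ and the rest. The three projections and the tuple of required values give (A).

Otherwise take the test view on the inputs of the Pixley identities. Any two of the three identities are satisfied by the first projection, the third projection or the Mal'tsev polymorphism. So Lemma 1 applies with $k=3$ and gives (B). $\square$

**Proof of Theorem 1.** If $f$ is Pixley, then $f(x,f(x,y,z),z)$ is a near-unanimity operation. By (F3), every view is determined by its unary and binary projections.

Since $f$ is Mal'tsev, a binary view is a union of rectangles $A_l\times B_l$, $l\ge1$, with pairwise disjoint $A_l$ and pairwise disjoint $B_l$. Let $f_1$ equal $l$ on $A_l$ and $-1$ outside these sets. Let $f_2$ equal $l$ on $B_l$ and $-2$ outside these sets. The view is the zero set of $f_1(x_1)-f_2(x_2)$. Unary views are also zero sets of additive functions.

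A generic linear combination of these functions describes any view as $\{x:L(x)=0\}$. The average of $\mathbf 1[L\ge0]$ and $\mathbf 1[L\le0]$ has margin $1/2$, and two windows approximate it arbitrarily well.

Now suppose there is no Pixley polymorphism. Let $\phi$ represent a view, with a threshold $\theta$ strictly between its true and false scores. Let $L_j$ be the additive function in window $j$. Multiplying $\phi-\theta$ by $\prod_j(1+\exp(-L_j))$ gives
$$F=\sum_{l=1}^sc_l\exp(L'_l),\qquad s=2^{n_w},$$
with each $L'_l$ additive. The function $F$ is positive on the view and negative elsewhere.

In case (A), take the view $t^N$. For $I,J\subseteq\{1,\dots,N\}$, form the tuple that uses $b$ in the blocks of $I$ and $a$ elsewhere, and $v$ in the blocks of $J$ and $u$ elsewhere. It is true exactly when $I\cap J=\emptyset$. The values of $F$ form a matrix of rank at most $s$, indexed by $I$ and $J$. On the columns with $|J|=1$, its rows meet every open orthant of $\mathbb R^N$, so they span $\mathbb R^N$. Thus $s\ge N$.

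In case (B), take the view $S_N$. Let $x^I$ have $z$ in the blocks of $I$ and $y$ elsewhere. Then
$$F(x^I)=\sum_{l=1}^sc'_l\prod_{j\in I}u_{j,l}$$
for vectors $u_j\in\mathbb R^s_{>0}$. This is positive if $r$ divides $|I|$ and negative otherwise.

Suppose $N\ge(rs-1)(s+1)+1$. By Tverberg's theorem (1966), the $u_j$ split into $rs$ groups whose convex hulls share a point $v\in\mathbb R^s_{>0}$. For $0\le i\le rs$, expand $v$ once in each of the first $i$ groups. This writes $\sum_lc'_l(v_l)^i$ as a convex combination of values $F(x^I)$ with $|I|=i$. As a function of $i$, it therefore changes sign $2s$ times. But a nonzero sum of $s$ real exponentials has at most $s-1$ real zeros. Hence $s=\Omega(\sqrt N)$.

In both cases $n_w=\log_2s=\Omega(\log N)$. $\square$

**Proof of Theorem 2.** A Pixley polymorphism yields a near-unanimity polymorphism, so it makes $H$ balanced. The three conditions on $H$ are therefore exclusive and exhaustive.

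Case 1 follows from Theorem 1. In case 3, the upper bound follows from Theorem 3(b) and Lemma 2. Using one window per false tuple gives $\gamma_H(n)\ge q^{-n}$. In case 2, the lower bound follows from Theorem 3(a) and Section 4.

It remains to show that $\gamma_H(n)=O(n^{-1/2})$ without a Pixley polymorphism. We first find a view $t$ and a tuple $z^*\notin t$ with $\hat z^*=\sum_{x\in t}\beta_x\hat x$ for real $\beta_x$. In case (A), take $z^*=(b,v)$. In case (B), take $t=S_{r+1}$ and $z^*=(z,\dots,z)$. Here $r\hat z^*$ is the sum of the one-hot vectors of the $r+1$ tuples with one $y$ and $r$ copies of $z$, minus that of $(y,\dots,y)$.

Let $x$ be uniform on $t^N$, and let $x^{(j)}\notin t^N$ be obtained by replacing block $j$ with $z^*$. Consider a halfspace $\mathbf 1[L\ge0]$, and write $L=\sum_jL_j$ over the blocks. Put $\Delta_j=\max_tL_j-\min_tL_j$, and order the blocks so that $\Delta_1\ge\Delta_2\ge\cdots$.

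Replacing block $j$ changes $L$ by at most $C\Delta_j$, where $C=\sum_x|\beta_x|$. So the halfspace changes value only if $\Delta_j>0$ and $|L(x)|\le C\Delta_j$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $j$ of the summands of an independent sum each lie in any interval of length $\lambda$ with probability at most $1-\epsilon$, then the sum lies in any such interval with probability $O((\epsilon j)^{-1/2})$. The first $j$ blocks qualify with $\lambda=\Delta_j/2$ and $\epsilon=1/|t|$. So the halfspace changes value with probability $O(j^{-1/2})$.

For uniformly random $j$, this probability is $O(N^{-1/2})$. By Lemma 2, any ReAlE score representing $t^N$ with margin $\gamma$ satisfies
$$\gamma\le\mathbb E\big[\phi(x)-\phi(x^{(j)})\big]=O(N^{-1/2}).\qquad\square$$

### A.6 Seven and Eight Entities

**Lemma 5.** *Let $q\le7$, and let $S\subseteq\mathcal E^n$ be closed under an operation $\delta$ on $\mathcal E$ with $\delta(x,x,y)=y$. Let $p$ be prime, and let $h:S\to\mathbb F_p$ be onto, with $h(\delta(x,y,z))=h(x)-h(y)+h(z)$. Then $\exp(2\pi\mathrm i\,h/p)$ agrees on $S$ with a product function.*

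**Proof.** A *polynomial* is an operation on $S$ built from $\delta$, variables and constants in $S$. Polynomials act position by position. Each unary polynomial $g$ has a *slope* $\lambda\in\mathbb F_p$, defined by $h(g(x))=\lambda h(x)+\text{const}$.

Choose a unary polynomial $e$ of nonzero slope with smallest image $U$. Passing to a power, assume $e\circ e=e$. Then $h\circ e=h$. By minimality, every polynomial of nonzero slope that maps $U$ into $U$ permutes $U$.

Fix $o\in U$ with $h(o)=0$. On $U$, the operation $x*y=e(\delta(x,o,y))$ is a permutation in each argument, and $o*y=y$. With $\tau(x)=x*o$, put $x+y=\tau^{-1}(x)*y$. This is a *loop*: it has identity $o$, and all its translations are permutations. Moreover $h(x+y)=h(x)+h(y)$.

Define $x-y$ by $(x-y)+y=x$. The inverse of any permutation of $U$ is its $(|U|!-1)$th power, so $+$ and $-$ are given by polynomials. The operation $(x-y)+z$ is Mal'tsev.

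Regard $U$ as an algebra whose operations are all polynomials preserving it, and let $V$ be a quotient with $|V|\ge2$. If unary operations $f,g$ have different slopes, then $f-g$ permutes $V$. Hence
$$\text{unary operations of different slopes agree at exactly one point of }V.\tag{5}$$

Let $\eta$ be a minimal nontrivial congruence of $V$, and let $a\ne b$ be any $\eta$-related elements. The pairs $(g(a),g(b))$, over unary operations $g$, form a subalgebra of $V^2$ containing the diagonal. Because there is a Mal'tsev operation, this subalgebra is a congruence. By minimality it equals $\eta$. We claim:
$$\text{if }f,g\text{ have equal slopes and }f(a)=g(a),\text{ then }f(b)=g(b).\tag{6}$$
Otherwise $u=f-g$ has slope zero and sends $a,b$ to distinct $\eta$-related elements. Some unary operation $v$ sends these back to $a,b$. Then $v\circ u$ has slope zero and agrees with the identity at two points, contradicting (5).

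The $\eta$-class of any $c$ is $\{g(b):g(a)=c\}$. All slopes occur among these $g$: start from the constant $g_0=c$ and set $g_{j+1}(x)=(x-a)+g_j(x)$. By (5) and (6), every class has exactly $p$ elements. Induction on $|V|$ shows that $|V|$ is a power of $p$.

If $|V|=p$, then $\eta$ has one class. The maps $z\mapsto x+(y+z)$ and $z\mapsto(x+y)+z$ have slope one and agree at $o$, so they coincide by (6). Thus $(V,+)$ is a group of prime order.

Each projection $U_i$ is a quotient of $U$ with at most seven elements. Its size is therefore $1$, $p$ or $4$. Every loop of order four is an abelian group, so all $(U_i,+)$ are abelian groups. The character $\exp(2\pi\mathrm i\,h/p)$ of the subgroup $U\le\prod_iU_i$ extends to a character $\prod_i\chi_i$ of the product. Since $h=h\circ e$ and $e$ acts position by position, $\prod_i\chi_i(e(x)_i)$ gives the required product function. $\square$

**Proof of Theorem 6.** Suppose $q\le7$ and $H$ has few views but is not balanced. Theorem 3(a) and Lemma 1 give an affine map $h$ and a tuple $z$ with $h(z)\ne0$ and $\hat z\in\Lambda(h^{-1}(0))$.

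Restrict $h$ to the preimage of the cyclic group generated by $h(z)$. This set is closed under $\delta$. Compose with a homomorphism onto some $\mathbb F_p$ that sends $h(z)$ to $1$. Lemma 5 gives a product function that equals $1$ on $h^{-1}(0)$ and differs from $1$ at $z$. This contradicts (1).

For the second statement, let $\mathcal E$ be the quaternion group, and put $(g_1,g_2,g_3)=(\mathbf i,\mathbf j,\mathbf k)$. Index six positions by the permutations $\pi$ of $\{1,2,3\}$, and define
$$y^a_\pi=g_a,\qquad z^a_\pi=g_{\pi(a)}\qquad(a=1,2,3).$$
The single relation of $H$ is the subgroup $R\le\mathcal E^6$ generated by $y^1,y^2,z^1,z^2$. It has the Mal'tsev polymorphism $xy^{-1}z$, so $H$ has few views.

We have $y^3=y^1y^2\in R$ and
$$\hat z^3=\hat y^1+\hat y^2+\hat y^3-\hat z^1-\hat z^2.$$
As in the proof of Theorem 1, the unary and binary projections of $R$ are zero sets of additive functions. By this identity they contain the projections of $z^3$. Thus $z^3\in\operatorname{hull}_3(R)$.

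To see that $z^3\notin R$, let $K\le\{\pm1\}^6$ be the central subgroup of sign vectors with product $1$. The squares and pairwise commutators of the four generators have four or six entries $-1$, so they lie in $K$. Modulo $K$, each element of $R$ is therefore a product of a subset of the generators.

Modulo signs, the generators are independent, because nontrivial products of $y^1,y^2$ are nonidentity constant tuples and nontrivial products of $z^1,z^2$ are nonconstant. So $z^3\in R$ would force $z^3\equiv z^1z^2$ modulo $K$. But $z^1_\pi z^2_\pi=\operatorname{sgn}(\pi)\,z^3_\pi$, and exactly three permutations are odd.

Lemmas 1–3 with $k=3$ now give $\gamma_H(n)\le2^{-\Omega(n)}$. By Theorem 2, $H$ is not balanced. $\square$

### A.7 Representing Conjunctive Queries with HypE

**Proof of Theorem 7.** With a near-unanimity polymorphism of arity $k$, use the features $\mathbf 1[x_I=a]$ for $|I|<k$. Give a feature weight $-1$ if $a\notin t_I$ and weight $0$ otherwise. By (F3), this represents $t$.

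Suppose there is no near-unanimity polymorphism. Affine halfspaces of $\mathbb R^d$ cut at most $(q^n+1)^{d+1}$ subsets from $q^n$ points. If $H$ does not have few views, (F2) therefore gives $d\ge2^{\Omega(n)}$.

Otherwise take $k$ from (F2), and consider the test view on the inputs of the $k$-ary near-unanimity identities. The tuple of required values is not in this view. On any set of fewer than $k$ inputs, it agrees with a projection. So Lemma 1 gives an affine map $h$ onto a nontrivial group.

Choose an element $b$ of prime order $p$ in this group. For each $v\in\mathbb F_p$, choose $x^v\in S$ with $h(x^v)=vb$. For $c,v\in\mathbb F_p^N$, the tuple $(x^{v_1},\dots,x^{v_N})$ lies in the view (2) with coefficients $c$ exactly when $\langle c,v\rangle=0$.

After subtracting a threshold from each row, the scores form a matrix of rank at most $d+1$ with the sign pattern of
$$\Psi_{c,v}=\mathbf 1[\langle c,v\rangle=0]-\frac1p=\frac1p\sum_{\omega^p=1,\ \omega\ne1}\omega^{\langle c,v\rangle}.$$
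Forster et al. (2001) prove that a real matrix with the sign pattern of a $Q\times Q$ matrix $\Psi$ without zero entries has rank at least $Q\min|\Psi_{c,v}|/\|\Psi\|_{\mathrm{op}}$. Here $Q=p^N$, and the minimum is $1/p$. Each matrix $(\omega^{\langle c,v\rangle})$ has operator norm $p^{N/2}$, so $\|\Psi\|_{\mathrm{op}}\le p^{N/2}$. Hence $d+1\ge p^{N/2-1}$, for views whose arity is linear in $N$. $\square$
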